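# On the Convergence of Conservative Value Iteration under Its Own Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative value iteration (CVI) combines entropy regularization with a gap-increasing term. It covers soft Q-learning, advantage learning, dynamic policy programming and Munchausen reinforcement learning. With a vanishing temperature, it is known to converge when all state–action pairs are updated together. An online learner instead updates one pair at a time, and its own table decides which one. We analyse this closed loop on a finite MDP with $n$ state–action pairs and discount factor $\gamma$. We prove almost sure convergence to the optimal value function for every gap-increasing factor $\alpha\in[0,1]$ and every vanishing temperature schedule, provided that all pairs keep being updated and the probability of exploring is eventually at most $(1-\gamma)/(14n)$. This includes annealed Boltzmann exploration. In contrast with Q-learning, an upper limit on exploration is necessary. For every $\alpha\in(0,1)$ and $\gamma$ close enough to one, plain $\varepsilon$-greedy exploration fails to converge on a tabular MDP with $O(1/\varepsilon)$ pairs. The critical exploration rate is therefore of order $1/n$.

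## 1 Introduction

Many value-based reinforcement learning (RL) algorithms change the Bellman backup in two ways. They smooth the maximum with an entropy term [2], and they subtract a fraction $\alpha$ of the gap between the best action and the updated one [3, 4, 5]. Conservative value iteration (CVI) [6] contains both changes. Up to the normalization of the entropy, it is also the scheme behind Munchausen RL [7].

Smirnova and Dohmatob [1] treated the regularizer as an error term and proved that CVI converges to optimality when the temperature tends to zero. Their motivation was exploration: a high temperature makes the policy try more actions, at the price of slower convergence. In their scheme, however, every pair is updated at every iteration, so the policy never influences the data. The same holds for the convergence theorems in [4, 5, 6, 7, 8], although the experiments in [4, 7, 8] collect data with $\varepsilon$-greedy policies.

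For $\alpha=0$ this difference is harmless. The backup is a contraction, and Q-learning converges under any exploration that keeps updating every pair [9, 10]. For $\alpha>0$ the backup is in general neither monotone nor a contraction. The relative update frequencies also jump whenever the greedy policy changes, and under annealing their ratios are unbounded. We ask whether CVI still converges in this setting.

### 1.1 Summary of main contributions

1. We prove that CVI, run along its own trajectory, converges almost surely whenever exploration is persistent and eventually rare (Theorem 1). Nothing else is assumed about the relative update frequencies, and the optimal policy need not be unique.
2. We deduce convergence under annealed Boltzmann exploration, and under $\varepsilon$-greedy exploration with $\varepsilon\le(1-\gamma)/(14n)$ (Corollary 1).
3. We construct MDPs with $n=O(1/\varepsilon)$ pairs on which $\varepsilon$-greedy CVI oscillates forever, even at zero temperature (Theorem 2). The dependence on $n$ in Theorem 1 is thus optimal.

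For gap-increasing algorithms, too much exploration can therefore prevent convergence altogether, and annealing the exploration restores it on every finite communicating MDP.

**Paper organisation.** Section 2 defines the schemes, Section 3 states the results, and Section 4 discusses related works. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notations and terminology

An MDP has a finite state space $\mathcal S$, a finite nonempty set of actions at each state, a transition kernel $P$, mean rewards $r$ and a discount factor $\gamma\in[0,1)$. We write $z=(s,a)$ for a state–action pair and $n$ for the number of pairs. The MDP is *communicating* if every state can be reached from every other under some policy.

For $V\in\mathbb R^{\mathcal S}$ and a table $Q\in\mathbb R^n$, define
$$q_V(z):=r(z)+\gamma\,PV(z),\qquad V_Q(s):=\max_aQ(s,a),\qquad g_Q(s,a):=V_Q(s)-Q(s,a),$$
where $PV(z):=\sum_{s'}P(s'|z)V(s')$. An action is *greedy* if its gap $g_Q$ is zero. The optimal value $V^*$ is the unique solution of $V(s)=\max_aq_V(s,a)$, and $Q^*:=q_{V^*}$.

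As in [1, 12], a regularizer $\Omega_t$ on action distributions has conjugate $\Omega_t^*(q):=\max_\pi\langle\pi,q\rangle-\Omega_t(\pi)$. We assume $|\Omega_t|\le\lambda_t$ for a bounded deterministic sequence $(\lambda_t)$, so that
$$|\Omega_t^*(q)-\max_aq(a)|\le\lambda_t.\tag{1}$$
The negative entropy at temperature $\beta_t$ gives $\Omega^*_t(q)=\beta_t\log\sum_ae^{q(a)/\beta_t}$, and one can take $\lambda_t=\beta_t\log n$.

### 2.2 Conservative value-iteration schemes

**Online CVI.** At time $t$ the learner is in state $s_t$ and plays $a_t$. It observes $s_{t+1}\sim P(\cdot|z_t)$ and a reward $r_t\in[-R,R]$ with conditional mean $r(z_t)$, where $z_t:=(s_t,a_t)$. It applies the CVI backup [6, 1] to this entry only:
$$Q_{t+1}(z_t)=(1-\eta_t)Q_t(z_t)+\eta_t\Big[r_t+\gamma\,\Omega_t^*(Q_t(s_{t+1},\cdot))+\alpha\big(Q_t(z_t)-\Omega_t^*(Q_t(s_t,\cdot))\big)\Big].\tag{2}$$
Throughout, the step sizes $\eta_t\in(0,1]$ are deterministic and nonincreasing, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. We write $V_t:=V_{Q_t}$.

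The case $\alpha=0$ is soft Q-learning. The case $\Omega_t=0$ is advantage learning, and $\alpha=1$ gives an online form of dynamic policy programming.

**Exploration rules.** Let $\mathcal F_t$ be the history just before $a_t$ is drawn. The law of $a_t$ may depend on $\mathcal F_t$ in any way. We use two conditions.

- **(I)** Almost surely, $\sum_t\eta_t\mathbf 1\{z_t=z\}=\infty$ for every pair $z$.
- **(G$_\varepsilon$)** For every $\theta>0$, almost surely, $\mathbb P(g_{Q_t}(z_t)\ge\theta\mid\mathcal F_t)\le\varepsilon$ for all large $t$.

Condition (I) is the usual requirement for Q-learning. Condition (G$_\varepsilon$) holds for every $\varepsilon>0$ if the policy is greedy in the limit, as in [11].

The *$\varepsilon$-greedy* rule selects a greedy action and plays it with probability $1-\varepsilon$. Otherwise it plays one of the other actions uniformly, if there are any. The *Boltzmann* rule plays $a$ with probability proportional to $e^{Q_t(s_t,a)/\beta_t}$.

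## 3 Convergence and non-convergence of online CVI

### 3.1 General exploration rules

**Theorem 1 (Online CVI convergence).** *Let $\alpha\in[0,1]$ and $\lambda_t\to0$. Suppose that (I) and (G$_\varepsilon$) hold with*
$$\varepsilon\le\frac{1-\gamma}{14\,n}.$$
*Then, from any $Q_0$, almost surely $V_t\to V^*$ and all greedy actions are eventually optimal. Moreover:*

- *(A)* **Finite gaps.** *If $\alpha<1$, then $Q_t(s,a)\to V^*(s)-\dfrac{V^*(s)-Q^*(s,a)}{1-\alpha}$.*
- *(B)* **Infinite gaps.** *If $\alpha=1$, then $Q_t(z)\to-\infty$ for every suboptimal pair $z$.*

Rare exploration does not make the gap term a vanishing error. A non-greedy entry is updated only by exploration, so the term acts on all of its updates.

The proof uses the *floor* $f_Q$ of a table, defined as the unique solution of
$$f(s)=\max_a\min\{Q(s,a),\,q_f(s,a)\}.\tag{3}$$
The floor is the part of the estimated value that the rewards support. The gap term can lower it only through exploratory steps at states where the estimate exceeds it. Along a trajectory, greedy steps at those same states remove the excess. We balance these two effects through
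$$\Psi(Q):=\sum_sf_Q(s)-\sum_{s,a}\big(Q(s,a)-f_Q(s)\big)^+.\tag{4}$$

**Corollary 1 (Standard exploration rules).** *On a communicating MDP, the conclusions of Theorem 1 hold in each of the following cases.*

- *(A)* **Annealed Boltzmann exploration.** *Here $\alpha<1$ and $\eta_t=(t+1)^{-\omega}$ with $1/2<\omega<1$. The backup and the policy use a temperature with $\beta_t\to0$ and $\beta_t\log t\to\infty$.*
- *(B)* **Constant exploration.** *Here $\alpha\in[0,1]$, $\lambda_t\to0$, and the policy is $\varepsilon$-greedy with $0<\varepsilon\le(1-\gamma)/(14n)$.*

Part (A) is the online counterpart of the convergence statement in [1, Theorem 3]: the Boltzmann policy produced by CVI now collects the data.

### 3.2 Constant exploration rate

The next result shows that the factor $1/n$ cannot be improved, even for the ordinary $\varepsilon$-greedy rule.

**Theorem 2 ($\varepsilon$-greedy non-convergence).** *For every $\alpha\in(0,1)$ there are $\gamma_0<1$, $\varepsilon_0>0$ and $C<\infty$ with the following property. For all $\gamma\in[\gamma_0,1)$ and $\varepsilon\in(0,\varepsilon_0]$, there are a constant $c>0$ and a communicating MDP with deterministic rewards, at most two actions per state and*
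$$n\le C/\varepsilon$$
*pairs, on which $\varepsilon$-greedy online CVI started from $Q_0=0$ behaves as follows. If $\delta\in(0,1)$, $\sup_t\lambda_t\le c$ and $\sum_t\eta_t^2\le c\delta$, then with probability at least $1-\delta$:*

- *$V_t$ does not converge;*
- *at some state, a suboptimal action is the only greedy action infinitely often.*

**Remark.** The theorem covers advantage learning, where $\lambda_t=0$. It also covers the step sizes $(t+t_0)^{-\omega}$ for any $\omega\in(1/2,1]$ and large $t_0$. With the same MDP, exploration rule and step sizes, Q-learning converges almost surely.

The failure comes from stale estimates. A suboptimal action whose successors have not been visited recently can look best for a while. During that time, exploration pushes down the entry of the optimal action. Once the stale estimates are corrected, the value of the state is too low. Spreading the stale estimate over about $1/\varepsilon$ states makes it last long enough for this error to exceed the one that caused it. We chain such amplifiers into a loop, and we use greedy choices at auxiliary states to route the trajectory around it.

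**The critical exploration rate.** Fix $\alpha\in(0,1)$ and $\gamma\in[\gamma_0,1)$. Call a rate $\varepsilon$ *safe for size $n$* if $\varepsilon$-greedy online CVI converges almost surely on all communicating MDPs with at most $n$ pairs, for all step sizes as in Section 2.2 and all $\lambda_t\to0$. Let $\varepsilon^*(n)$ be the infimum of the positive rates that are not safe. For $n\ge C/\varepsilon_0$, the two theorems give
$$\frac{1-\gamma}{14\,n}\le\varepsilon^*(n)\le\frac Cn.$$

**Limitations.** The bounds match in $n$, but we do not determine the sharp dependence on $1-\gamma$. The constant $\gamma_0$ is not explicit, so Theorem 2 does not decide a specific choice such as $(\alpha,\gamma)=(0.9,0.99)$. Theorem 1 is asymptotic, and it concerns step sizes indexed by time rather than by visit counts.

## 4 Related works

The closest results concern synchronous schemes. Bellemare et al. [4] proved that exact gap-increasing iterations preserve optimality, and Lu et al. [8] allowed random gap factors. Error propagation is analysed in [5, 6, 7], and decaying temperatures in [1]. We take from [1] the treatment of the regularizer as a vanishing error. These analyses do not apply to (2), because skipping an update is not a small error.

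Singh et al. [11] proved convergence of SARSA under exploration that is greedy in the limit. Finite-time bounds for Q-learning with Boltzmann exploration appear in [22]. Both rely on a contraction. Other algorithms built on advantage functions are analysed in [20, 21]. We know of no published convergence theorem or counterexample for (2) with general $\alpha>0$ under its own exploration.

Several ingredients of our proofs have precedents. The stabilizing effect of sampling along a trajectory goes back to Tsitsiklis and Van Roy [13], and an $\ell_1$ Lyapunov function for tabular TD is studied in [14]. Equation (3) resembles the stopping problems that Bertsekas and Yu [15] built into asynchronous policy iteration. Here it serves only in the analysis.

Counterexamples based on a chosen update order or on chosen sampling frequencies are known for asynchronous policy iteration [16] and Monte Carlo control [17]. In Theorem 2 the standard exploration rule generates the harmful frequencies by itself. The passage from fluid paths to the stochastic algorithm follows the differential inclusion and lock-in methods of [18, 19].

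## 5 Conclusion

We showed that annealed CVI converges when it learns from its own trajectory, for the whole range of gap-increasing factors, provided that exploration is eventually rare. The admissible constant exploration rate is inversely proportional to the size of the MDP. Finite-time rates and the effect of experience replay remain to be studied.

## References

1. E. Smirnova, E. Dohmatob. On the convergence of approximate and regularized policy iteration schemes. arXiv:1909.09621, 2019.
2. R. Fox, A. Pakman, N. Tishby. Taming the noise in reinforcement learning via soft updates. UAI, 2016.
3. L. Baird. *Reinforcement Learning Through Gradient Descent*. PhD thesis, Carnegie Mellon University, 1999.
4. M. Bellemare, G. Ostrovski, A. Guez, P. Thomas, R. Munos. Increasing the action gap: new operators for reinforcement learning. AAAI, 2016.
5. M. Azar, V. Gómez, H. Kappen. Dynamic policy programming. JMLR, 2012.
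6. T. Kozuno, E. Uchibe, K. Doya. Theoretical analysis of efficiency and robustness of softmax and gap-increasing operators in reinforcement learning. AISTATS, 2019.
7. N. Vieillard, O. Pietquin, M. Geist. Munchausen reinforcement learning. NeurIPS, 2020.
8. Y. Lu, M. Squillante, C. Wu. A family of robust stochastic operators for reinforcement learning. NeurIPS, 2019.
9. C. Watkins, P. Dayan. Q-learning. Machine Learning, 1992.
10. J. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. Machine Learning, 1994.
11. S. Singh, T. Jaakkola, M. Littman, C. Szepesvári. Convergence results for single-step on-policy reinforcement-learning algorithms. Machine Learning, 2000.
12. M. Geist, B. Scherrer, O. Pietquin. A theory of regularized Markov decision processes. ICML, 2019.
13. J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. IEEE Trans. Automatic Control, 1997.
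14. Tabular TD descends the absolute Bellman error. arXiv:2612.31756, 2026.
15. D. Bertsekas, H. Yu. Q-learning and enhanced policy iteration in discounted dynamic programming. Mathematics of Operations Research, 2012.
16. R. Williams, L. Baird. Analysis of some incremental variants of policy iteration. Technical report, Northeastern University, 1993.
17. O. Oliviers, G. Vinnicombe. Exploring starts are not enough: counterexamples and a fix for Monte Carlo exploring starts. arXiv:2606.15247, 2026.
18. M. Benaïm, J. Hofbauer, S. Sorin. Stochastic approximations and differential inclusions. SIAM J. Control and Optimization, 2005.
19. V. Borkar. On the lock-in probability of stochastic approximation. Combinatorics, Probability and Computing, 2002.
20. Y. Tang, R. Munos, M. Rowland, M. Valko. VA-learning as a more efficient alternative to Q-learning. ICML, 2023.
21. K. Saha, H. Masoudi, X. Sheng, D. Baumann, J. Pajarinen, A. Mustafin. V-SHARE: provable convergence guarantees for advantage-based algorithms. arXiv:2610.21448, 2026.
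22. R. Singh, S. Chandak, E. Moulines, V. Borkar, N. Bambos. Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains. arXiv:2602.16274, 2026.

## A Proofs

### A.1 Two lemmas

Let $M:=\max\{\|Q_0\|_\infty,\,(R+2\sup_t\lambda_t)/(1-\gamma)\}$. The *truncation* of a table is $\max(Q,-M-2)$; we need it because entries can tend to $-\infty$ when $\alpha=1$. A *test function* is a map $G$ from tables to $\mathbb R_+^{\mathcal S}$ whose coordinates are positive parts of polynomials, with rational coefficients, in the truncated table. There are countably many test functions.

**Lemma 1 (Sample paths).** *We have $\|V_t\|_\infty\le M$, $(1-\alpha)\|Q_t\|_\infty\le2M$ and $\|Q_{t+1}-Q_t\|_\infty\le4M\eta_t$. If $\lambda_t\to0$ and (G$_\varepsilon$) holds, then the following statements hold almost surely.*

*(A) There are tables $X_t$ with $X_t-Q_t\to0$, and numbers $\xi_t\to0$, such that $X_{t+1}$ differs from $X_t$ only at $z_t$ and*
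$$X_{t+1}(z_t)=(1-\eta_t)X_t(z_t)+\eta_t\big[q_{V_{X_t}}(z_t)-\alpha g_{X_t}(z_t)+\xi_t\big].$$

*(B) Let $G$ be a test function and $\theta>0$ a rational number. Put $G_t:=G(Q_t)$ and $I_t:=\mathbf 1\{g_{Q_t}(z_t)\ge\theta\}$. Uniformly over finite time intervals whose left endpoint tends to infinity,*
$$\sum\eta_tPG_t(z_t)=\sum\eta_tG_t(s_t)+o(1),\qquad\sum\eta_tI_tG_t(s_t)\le\varepsilon\sum\eta_tG_t(s_t)+o(1).$$

*Proof.* By (1), the bracket in (2) equals $\tilde r_t+\gamma V_t(s_{t+1})-\alpha g_{Q_t}(z_t)$, where $|\tilde r_t-r_t|\le2\lambda_t$ and hence $|\tilde r_t|\le(1-\gamma)M$. Suppose $\|V_t\|_\infty\le M$. The bracket is at most $M$, and it is at least $-M$ if $a_t$ is greedy. If $a_t$ is not greedy, $V_t$ cannot decrease. This proves the first bound by induction.

The increment of the updated entry is $\eta_t$ times
$$\tilde r_t+\gamma V_t(s_{t+1})-\alpha V_t(s_t)-(1-\alpha)Q_t(z_t).$$
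The first three terms have a sum of modulus at most $2M$, which gives the other two bounds.

(A) The variables $\zeta_t:=r_t+\gamma V_t(s_{t+1})-q_{V_t}(z_t)$ are bounded martingale differences, and $\sum\eta_t^2<\infty$. We can therefore take
$$X_t(z):=Q_t(z)+\sum_{k\ge t}\eta_k\mathbf 1\{z_k=z\}\zeta_k.$$

(B) The martingale series $\sum\eta_t\big(PG_t(z_t)-G_t(s_{t+1})\big)$ converges. Since $G$ is bounded and Lipschitz on the range of $Q_t$,
$$\eta_tG_t(s_{t+1})-\eta_{t+1}G_{t+1}(s_{t+1})=O(\eta_t^2+\eta_t-\eta_{t+1}),$$
and the right side is summable. This gives the first relation. The second follows from (G$_\varepsilon$) and the convergence of $\sum\eta_t\big(I_t-\mathbb E[I_t|\mathcal F_t]\big)G_t(s_t)$. ∎

Say that a table $Q$ *supports* $h\in\mathbb R^{\mathcal S}$ if every state $s$ has an action $a$ with $Q(s,a)\ge h(s)$ and $q_h(s,a)\ge h(s)$.

**Lemma 2 (Floor).** *Equation (3) has a unique solution $f_Q$, which is the largest vector supported by $Q$. The maps $Q\mapsto f_Q$ and $\Psi$ are continuous. If $L\ge M$ and $V_Q\ge-L$, then $f_Q\ge-L$. If $V_Q\ge-M-1$, truncation changes neither $f_Q$ nor $\Psi(Q)$.*

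*Proof.* The right side of (3) is a monotone $\gamma$-contraction in $f$, and its subsolutions are exactly the supported vectors. If $Q'\ge Q-c$ with $c\ge0$, then $Q'$ supports $f_Q-c$. So $f_Q$ is 1-Lipschitz in $Q$. If $V_Q\ge-L$, then $Q$ supports the constant $-L$. Finally, entries strictly below the floor contribute to neither (3)'s maximum nor the second sum in (4). ∎

### A.2 Convergence of online CVI (Theorem 1)

We may take $\varepsilon=(1-\gamma)/(14n)$. Fix a sample path on which (I) and Lemma 1 hold. Write $v_t:=V_{X_t}$ and $g_t:=g_{X_t}(z_t)$.

**Step 1: choose a reference level.** Choose a subsequence along which $\Psi(X_t)$ tends to $\Psi^*:=\limsup_t\Psi(X_t)$ and the truncated tables tend to some $Q^\circ$. Put $f:=f_{Q^\circ}$. By Lemma 2, $f\ge-M$ and $\Psi(Q^\circ)=\Psi^*$. We will show that $v_t\to f$.

For $z=(s,a)$, let
$$A(z):=q_f(z)-f(s),\qquad y_t(z):=X_t(z)-f(s).$$
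Call $z$ *bad*, *neutral* or *improving* according as $A(z)$ is negative, zero or positive. Call it *good* if it is not bad. By (3), every state has a good action with $Q^\circ(s,a)\ge f(s)$, and every improving action has $Q^\circ(s,a)\le f(s)$.

Let $\delta_0>0$ be a lower bound on the nonzero values of $|A|$. Fix $\delta\in(0,1]$ with $40n^2\delta\le\delta_0$, and fix a rational $\theta\in(0,(1-\gamma)\delta/16]$. Let $V^{\rm good}_X(s)$ be the largest entry of $X$ among the good actions at $s$. Define
$$d_t:=\max_s\big(f(s)-V^{\rm good}_{X_t}(s)\big),\qquad x_t:=\max_{z\text{ improving}}y_t(z)^+,$$
with $x_t:=0$ if no pair is improving.

Let $t_0$ be a late time in the subsequence. Below, $o(1)$ refers to $t_0\to\infty$ with $\delta$ fixed. We have $d_{t_0}\le o(1)$ and $x_{t_0}=o(1)$. Set
$$t_1:=\inf\{t\ge t_0:\ d_t>\delta\ \text{ or }\ x_t>12n\delta\}.$$

Define the excess of a table by
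$$H(X):=\max\{V_X-f-\delta,\ V_X-V_X^{\rm good}\}\ge0.$$
For $t_0\le t<t_1$, truncation does not change $H_t:=H(X_t)$. Approximate $H-4\theta$ within $\theta$ by rational polynomials on $[-M-2,M+1]^n$, and take positive parts. This gives a test function $G$. If $t_0$ is late enough, then for $t_0\le t<t_1$,
$$(H_t-6\theta)^+\le G_t\le(H_t-2\theta)^+,\qquad|\xi_t|\le\theta,\qquad I_t=0\Rightarrow g_t\le2\theta.\tag{5}$$
In particular,
$$-\delta\le-d_t\le v_t-f\le\delta+6\theta+G_t.\tag{6}$$
The update reads $y_{t+1}(z_t)=(1-\eta_t)y_t(z_t)+\eta_tb_t$, where
$$b_t:=A(z_t)+\gamma P(v_t-f)(z_t)-\alpha g_t+\xi_t.$$

**Step 2: nearly greedy steps remove the excess.** Put $w_t(z):=(y_t(z)-\delta)^+$ for good $z$, and $w_t(z):=(y_t(z)+2\delta)^+$ for bad $z$. Let
$$U_t:=\sum_{z\text{ not improving}}w_t(z)-\frac1{2n}\sum_{z\text{ improving}}y_t(z)^+.$$
We claim that for $t_0\le t<t_1$,
$$U_{t+1}-U_t\le\eta_t\big[\gamma PG_t(z_t)-G_t(s_t)+2I_tG_t(s_t)\big].\tag{7}$$

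If $z_t$ is neutral, then (6) and $7\theta\le(1-\gamma)\delta$ give $b_t-\delta\le\gamma PG_t(z_t)$. If $z_t$ is bad, then $A(z_t)\le-3\delta$ gives $b_t+2\delta\le\gamma PG_t(z_t)$. In both cases, convexity of the positive part yields
$$w_{t+1}(z_t)\le(1-\eta_t)w_t(z_t)+\eta_t\gamma PG_t(z_t).\tag{8}$$

Suppose next that $z_t$ is improving. If $y_t(z_t)\le0$, then $U_{t+1}\le U_t$ and $w_t(z_t)=0$. If $y_t(z_t)>0$, then (5) and (6) give $g_t\le2\delta+I_tG_t(s_t)$. Since $y_t(z_t)\le12n\delta$,
$$b_t-y_t(z_t)\ge\delta_0-16n\delta-I_tG_t(s_t)\ge2n\,w_t(z_t)-I_tG_t(s_t).$$
In all cases, therefore,
$$U_{t+1}-U_t\le\eta_t\big[\gamma PG_t(z_t)-w_t(z_t)+I_tG_t(s_t)\big].$$

It remains to check that $w_t(z_t)\ge G_t(s_t)$ when $I_t=0$. In that case $y_t(z_t)\ge v_t(s_t)-f(s_t)-2\theta$, so
$$w_t(z_t)\ge v_t(s_t)-f(s_t)-\delta-2\theta.$$
If in addition $v_t(s_t)-V_{X_t}^{\rm good}(s_t)>2\theta$, then $z_t$ is bad. Using $f-\delta\le V^{\rm good}_{X_t}$, we then get
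$$w_t(z_t)\ge v_t(s_t)-V^{\rm good}_{X_t}(s_t)-2\theta.$$
Thus $w_t(z_t)\ge(H_t(s_t)-2\theta)^+\ge G_t(s_t)$, which proves (7).

**Step 3: only exploration erodes the reference level.** Let $D_t:=\max(d_t,\delta/2)$. We claim that for $t_0\le t<t_1$,
$$D_{t+1}\le D_t+\eta_tI_tG_t(s_t).\tag{9}$$
If $a_t$ is not a good action attaining $V^{\rm good}_{X_t}(s_t)$, then $d_{t+1}\le d_t$. Otherwise $g_t\le H_t(s_t)$, so (5) gives $g_t\le6\theta+I_tG_t(s_t)$. Hence
$$b_t\ge-\gamma D_t-7\theta-I_tG_t(s_t)\ge-D_t-I_tG_t(s_t).$$
Since $y_t(z_t)\ge-D_t$, inequality (9) follows.

Now put $\Gamma_t:=\sum_{t_0\le k<t}\eta_kG_k(s_k)$. Sum (7) and (9), apply Lemma 1(B), and use $1-\gamma-2\varepsilon\ge12n\varepsilon$. For every finite $t\in[t_0,t_1]$,
$$U_t\le U_{t_0}-12n\varepsilon\,\Gamma_t+o(1),\qquad d_t\le\delta/2+\varepsilon\,\Gamma_t+o(1).\tag{10}$$

**Step 4: show that $t_1=\infty$ for late $t_0$.** Suppose that $t_1<\infty$, and write $x:=x_{t_1}$. If $d_{t_1}>\delta$, then (10) gives $U_{t_0}-U_{t_1}\ge6n\delta-o(1)$. Otherwise $x>12n\delta$ and $U_{t_0}-U_{t_1}\ge-o(1)$. In either case,
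$$x/2+U_{t_0}-U_{t_1}\ge6n\delta-o(1).\tag{11}$$

The increments of $X_t$ tend to zero, so $d_{t_1}\le\delta+o(1)$ and $x\le12n\delta+o(1)$. Let $f':=f_{X_{t_1}}$. Through its good actions, $X_{t_1}$ supports $f-d_{t_1}^+$. Hence $f'\ge f-\delta-o(1)$.

For an improving pair $z=(s,a)$, it follows that
$$q_{f'}(z)\ge f(s)+\delta_0-\delta-o(1)>X_{t_1}(z).$$
Equation (3) then gives $f'(s)\ge X_{t_1}(z)$. Consequently,
$$\sum_sf'(s)\ge\sum_sf(s)+x-n\delta-o(1),$$
and
$$\sum_{s,a}\big(X_{t_1}(s,a)-f'(s)\big)^+\le\sum_{z\text{ not improving}}(y_{t_1}(z)+\delta)^++o(1)\le U_{t_1}+\frac x2+2n\delta+o(1).$$
At the starting time,
$$U_{t_0}\le\sum_{s,a}\big(Q^\circ(s,a)-f(s)\big)^++2n\delta+o(1).$$
Combining these three inequalities with (11),
$$\Psi(X_{t_1})-\Psi^*\ge x/2+U_{t_0}-U_{t_1}-5n\delta-o(1)\ge n\delta-o(1).$$
By the definition of $\Psi^*$, this cannot hold for arbitrarily late $t_0$.

**Step 5: identify the limit.** Fix a late $t_0$ with $t_1=\infty$. From then on, $v_t\ge f-\delta$, $x_t\le12n\delta$ and $U_t\ge-6n\delta$. By (10), $\Gamma_t$ is bounded. By Lemma 1(B), $\sum_t\eta_tPG_t(z_t)<\infty$. Inequality (8) and condition (I) now give $w_t(z)\to0$ for every pair that is not improving. Hence
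$$\limsup_t\|v_t-f\|_\infty\le12n\delta.$$
Since $\delta$ can be arbitrarily small, $v_t\to f$.

Each update of a pair $z=(s,a)$ therefore has the form
$$y_{t+1}(z)=y_t(z)+\eta_t\big[A(z)-(1-\alpha)y_t(z)+o(1)\big],$$
where now $o(1)$ refers to $t\to\infty$, and $y_t(z)\le o(1)$. If $A(z)>0$, condition (I) would send $y_t(z)$ to $+\infty$. So no pair is improving. Every state has a good action, so $\max_aq_f(s,a)=f(s)$ and $f=V^*$.

The same recursion gives $y_t(z)\to A(z)/(1-\alpha)$ if $\alpha<1$. It gives $y_t(z)\to-\infty$ if $\alpha=1$ and $A(z)<0$. In both cases, suboptimal actions are eventually not greedy. ∎

**Proof of Corollary 1.** In case (A), $\mathbb P(g_{Q_t}(z_t)\ge\theta\mid\mathcal F_t)\le ne^{-\theta/\beta_t}\to0$. The gaps are bounded by Lemma 1, so every action has probability at least $t^{-o(1)}$. Because the MDP is communicating, any given pair is played within the next $|\mathcal S|$ steps with conditional probability at least $t^{-o(1)}$.

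Over disjoint blocks of $|\mathcal S|$ steps, the conditional expectations of the step size received by that pair thus have an infinite sum. The conditional Borel–Cantelli lemma for bounded nonnegative variables gives (I).

In case (B), (G$_\varepsilon$) is immediate. The same block argument applies, with a constant lower bound on the probabilities. ∎

### A.3 Non-convergence under $\varepsilon$-greedy exploration (Theorem 2)

**Step 1: reduce to fluid paths.** Fix $\alpha\in(0,1)$, $\varepsilon<1/2$ and an MDP with at most two actions per state. A *fluid path* is a locally Lipschitz path of tables, together with measurable probability vectors $\mu$ on pairs, such that almost everywhere
$$\dot Q(z)=\mu(z)\big[q_{V_Q}(z)-\alpha V_Q(s)-(1-\alpha)Q(z)\big],\qquad\mu(s')=\sum_z\mu(z)P(s'|z).$$
Here $\mu(s):=\sum_a\mu(s,a)$. We also require $\mu(s,a)\ge\varepsilon\mu(s)$, with equality when $a$ is not greedy.

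**Lemma 3 (Trapping).** *Let $\mathcal K$ be a compact set of tables, and let $\mathcal O$ be an open set whose closure is disjoint from $\mathcal K$. Suppose that every fluid path from $\mathcal K$ visits $\mathcal O$ and then the interior of $\mathcal K$, within a bounded time. Then there is $c>0$ with the following property. If $Q_0\in\mathcal K$, $\delta\in(0,1)$, $\sup_t\lambda_t\le c$ and $\sum\eta_t^2\le c\delta$, then $\varepsilon$-greedy online CVI visits both sets infinitely often with probability at least $1-\delta$.*

*Proof.* Consider the finitely many martingales with increments
$$\eta_t\mathbf 1\{z_t=z\}\zeta_t,\qquad\eta_t\big(\mathbf 1\{z_t=z\}-\mathbb P(z_t=z|\mathcal F_t)\big),\qquad\eta_t\big(\mathbf 1\{s_{t+1}=s'\}-P(s'|z_t)\big).$$
We claim that there is $\vartheta>0$ such that, if these martingales, $\eta_0$ and $\sup\lambda_t$ are all bounded by $\vartheta$, then every visit to $\mathcal K$ is followed by visits to $\mathcal O$ and to $\mathcal K$.

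Otherwise, take counterexamples with $\vartheta\to0$. From the offending visit, interpolate the tables and the sums $\sum\eta_t\mathbf 1\{z_t=z\}$ on the clock $\sum\eta_t$. By Lemma 1 and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly. The three martingale bounds give, in order, the differential equation, the constraint on actions and the balance equation. So the limit is a fluid path from $\mathcal K$. It visits the two open sets, which is a contradiction.

By Doob's inequality, the martingale bounds fail with probability $O(\sum\eta_t^2/\vartheta^2)$. ∎

From now on we work with costs: rewards and tables are negated, and the smallest entry is greedy. The *target* of an entry is its cost plus $\gamma$ times the expected smallest entry at the next state. An entry $u$ with target $b$, at a state whose smallest entry is $e$, has *drift*
$$b-\alpha e-(1-\alpha)u\ \ge\ b-u,\qquad\text{with equality if the entry is greedy.}\tag{12}$$
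We measure *traffic* $\int\mu$ in units of $1/\varepsilon$. Per unit of traffic at its state, a non-greedy entry moves at rate $1$, and the only greedy entry of a two-action state moves at rate $1/\varepsilon-1$.

**Step 2: build the core of the MDP.** Put
$$p:=\frac\alpha2,\qquad W:=\frac4{1-\alpha},\qquad T_0:=\frac{4W}p,\qquad T:=T_0+1+\frac14\log\frac4h.$$
Here $h>0$ is fixed so small that
$$h\le\frac{\alpha(1-\alpha)^2}{100},\qquad\frac{\alpha p}{50}e^{-3T}\ge\frac{6h}{1-\alpha}.\tag{13}$$
This is possible because $e^{-3T}$ is proportional to $h^{3/4}$. For a large integer $m$, let $E_i:=(1+h)^i$ and $\ell:=E_m^{-1/3}$. Let $\theta>0$ be a small tolerance.

A *block* consists of $K:=\lceil p/(4\varepsilon)\rceil$ identical states with one action of cost zero. It is always entered uniformly, so only its mean entry affects other states. To *exit* means to go to the router of Step 3. The core has the following parts.

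- **Stages $i=1,\dots,m$.** Stage $i$ has a state $s^i$ and a block $Y_i$. At $s^i$, the action *pass* has cost zero and goes to the *input* of the stage. The action *detour* has cost $(1-p+h)E_{i-1}$; it goes to $Y_i$ with probability $p$ and otherwise exits. The block $Y_i$ goes to the input.
- **Inputs.** For $i>1$, the input of stage $i$ is $s^{i-1}$. Going to the input of stage 1 means entering a block $\mathsf X$ with probability $\ell$ and otherwise exiting.
- **Return link.** The block $\mathsf X$ goes to a block $\mathsf Z$ with probability $\ell$, and $\mathsf Z$ goes to $s^m$ with probability $\ell$. Otherwise they exit.
- **Clock.** Blocks $\mathsf C_1$ and $\mathsf C_2$ go to $\mathsf Z$ and $\mathsf X$, respectively, with probability $\theta$. Otherwise they exit.

Let $u_i$ and $w_i$ be the entries of pass and detour, let $e_i:=\min(u_i,w_i)$, and let $y_i$ be the mean of $Y_i$. Write the means of $\mathsf X$ and $\mathsf Z$ as $\ell^2E_mX$ and $\ell E_mZ$, and put $e_0:=X$. Apart from the contribution of exits, the targets are:

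| Variable | $u_i$ and $y_i$ | $w_i$ | $X$ | $Z$ |
|---|---|---|---|---|
| Target | $\gamma e_{i-1}$ | $(1-p+h)E_{i-1}+\gamma py_i$ | $\gamma Z$ | $\gamma e_m/E_m$ |

Normalize the means $c_1,c_2$ of the clock blocks so that their targets are $Z$ and $X$. Every block moves at rate $1/(\varepsilon K)$ per unit of traffic, and this rate tends to $4/p$ as $\varepsilon\to0$.

**Step 3: build the router.** Let $\xi:=(c_1,c_2,X,Z)\in[-1,3]^4$. Let $\nu(\xi)$ be a continuous vector of nonnegative rates, with one coordinate for each block and each state $s^i$. Step 4 specifies $\nu$, independently of $\varepsilon$, $\gamma$ and $\theta$. We now make the $\varepsilon$-greedy rule inject traffic at these rates, up to an error $\theta$.

An *insulator* is a state with one action of cost zero. It stays in place with probability $1-\kappa$ and otherwise moves on.

Partition $[-1,3]^4$ into cubes of side at most $\theta_1$ by a binary tree of tests "$\xi_j>a$". Each test is a state with two actions, called a *gate*.

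- The action *yes* has cost $\sigma a$.
- The action *no* has cost zero. With a small probability it enters the block that carries $\xi_j$. This probability is chosen so that the contribution to its target is $\sigma\xi_j$.

With its remaining probability, each action goes to its own insulator and then to the corresponding child in the tree. At a leaf with centre $\xi^\circ$, the trajectory enters the core at location $k$ with probability $\varrho(\nu_k(\xi^\circ)+\theta/4)$. Otherwise it returns to the root. Exits from the core reach the root through one more insulator. The resulting MDP is communicating.

We first choose $\theta_1$ small in terms of $\nu$ and $\theta$. This fixes the number of router states. Given $\varepsilon$ and $\gamma$, we then choose $\varrho$, $\sigma$, a bound $\iota$ on the insulator entries, and $\kappa$, in that order, each sufficiently small.

Let $\mathcal B$ be the set of tables that satisfy the following constraints:

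- $X,Z\in[-\varepsilon,2]$, $\ y_i\in[-\varepsilon,2E_{i-1}]$, $\ u_i,w_i\in[-\varepsilon,WE_{i-1}]$ and $e_i\le2E_i$;
- every entry of a block is within $1$ of the block's mean;
- at every gate, both entries lie in $[-4\sigma,4\sigma W]$ and the smaller is at most $4\sigma$;
- every insulator entry has modulus at most $\iota$.

As long as $(c_1,c_2)\in[0,1]^2$, the drift points strictly inward at each of these constraints. An insulator has a target of modulus at most $\gamma\iota+O(\kappa)<\iota$. For small $\iota$, exits change each normalized core target by less than $(1-\gamma)\varepsilon/2$. The constraints on the core and the gates then follow from (12) and the targets above. Deviations from a block's mean contract. So a fluid path stays in $\mathcal B$, and each constraint is strict once the state concerned has received traffic.

Use $t:=\varepsilon\varrho\int\mu(\text{root})$ as time. This is a bi-Lipschitz time change, since the MDP is communicating and every action has probability at least $\varepsilon$. In this time, the speed of $\xi$ is bounded independently of $\varrho$, while every gate entry has rate at least a constant times $1/\varrho$.

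Suppose that $|\xi_j-a|\ge\theta_1$ at a gate. Then, over a preceding time interval of fixed length, there is a level $L$ such that the correct answer has target at most $L-\sigma\theta_1/8$ and the wrong answer has target at least $L+\sigma\theta_1/8$. By (12), the wrong entry rises above $L+\sigma\theta_1/16$ and stays there. After that, the correct entry has drift at most $-\sigma\theta_1/8$ whenever it is at least $L$.

Gate entries are $O(\sigma)$, so these two moves need an integrated rate bounded independently of $\sigma$ and $\varrho$. For small $\varrho$, the correct answer is therefore the only greedy action at every such gate, except during an initial interval of length $\theta$.

It follows that all but a fraction $O(\varepsilon)$ of the root's traffic reaches leaves within distance $2\theta_1$ of $\xi$. The traffic sent directly from gates to blocks vanishes as $\sigma\to0$. Hence, for small $\varepsilon$, the injection rates are within $\theta$ of $\nu(\xi)$ after the initial interval. They are at most $\max\nu+\theta$ at all times.

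**Step 4: define the schedule and the clock.** One period consists of seven phases of unit length.

| Phase | Traffic injected |
|---|---|
| Idle | none |
| Reset | $m^3$ units into each $s^i$ and each $Y_i$, at equal rates |
| Load X | $m$ units into $\mathsf X$ |
| Clear Z | $m$ units into $\mathsf Z$ |
| Amplify | $T$ units into $s^1$, then into $s^2$, and so on up to $s^m$ |
| Clear X | $m$ units into $\mathsf X$ |
| Load Z | $m$ units into $\mathsf Z$ |

Each injection is a continuous symmetric bump in the phase variable $\phi\in\mathbb R/7\mathbb Z$. The phase is stored in $c=(c_1,c_2)$, as follows.

Let $\Lambda(\phi)$ be a smooth, regular, counterclockwise parametrization of the boundary of $[1/3,2/3]^2$ with rounded corners. It passes the bottom-right, top-right, top-left and bottom-left corners strictly within the second halves of Load X, Clear Z, Clear X and Load Z, respectively.

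Near this curve, use coordinates $c=\Lambda(\phi)+d\,N(\phi)$, where $N$ is the unit normal and $|d|\le2d_0\le1/30$. Let $v(c)$ be the vector field given by
$$\dot\phi=1,\qquad\dot d=-\chi(\phi)\,d.$$
Here $\chi\ge0$ is a nonzero smooth bump, supported where both coordinates of $\Lambda'$ are nonzero. For small $d_0$, each coordinate of $v$ has the same sign as the corresponding coordinate of $\Lambda'$, and vanishes with it.

We let $\nu$ inject the scheduled traffic at phase $\phi(c)$. Into $\mathsf C_1$ and $\mathsf C_2$ it injects at the rates
$$\frac{p\,|v_1(c)|}{4\max(|Z-c_1|,1/20)}\qquad\text{and}\qquad\frac{p\,|v_2(c)|}{4\max(|X-c_2|,1/20)}.$$
Extend $\nu$ to a continuous nonnegative function on $[-1,3]^4$.

Below, $o(1)$ denotes a quantity that tends to zero, uniformly over fluid paths, as $(\varepsilon,\gamma,\theta)\to(0,1,0)$ with $m$ fixed and with $\varepsilon$ small enough for Step 3. A quantity is *negligible* if its limit superior in this limit tends to zero as $m\to\infty$.

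After the initial interval, we have $\dot c=v(c)+o(1)$ as long as
$$v_1>0\Rightarrow Z\ge\tfrac34,\quad v_1<0\Rightarrow Z\le\tfrac14,\quad v_2>0\Rightarrow X\ge\tfrac34,\quad v_2<0\Rightarrow X\le\tfrac14.\tag{14}$$
Until (14) fails, the schedule is thus followed up to stray traffic of total size $o(1)$. Step 6 shows that (14) holds with a margin, so it has no first failure.

**Step 5: analyse one stage.** Divide the variables of stage $i$ and its input $e_{i-1}$ by $E_{i-1}$. Call the results $u,w,y,e$ and $x$. The stage is *armed* if
$$u\le1+2h,\qquad w\ge1+\alpha/5,\qquad y\le h.$$

**Lemma 4 (Amplification).** *Start from an armed stage, and let $\tau$ be the traffic subsequently received by $s^i$. Suppose that $|x-1|\le h$ throughout, and that $Y_i$ receives only $o(1)$ traffic from other sources. Then $e\le1+2h$ for $\tau\le3T$. For $T-1\le\tau\le3T$,*
$$|y-1|\le\tfrac54h+o(1),\qquad|w-(1+h)|\le\tfrac58h+o(1),\qquad u\ge1+3h.\tag{15}$$

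*Proof.* We have $y\le1+h+o(1)$ throughout, so both targets at $s^i$ are below $1+2h$. By (12), $e\le1+2h$.

Initially pass is greedy with a fixed margin, and $w$ moves at bounded speed. So $u$ exceeds $1-h-o(1)$ after traffic $o(1)$. By (12), it stays above this level.

While $w\ge1-p/2$ and $y\le2h$, we then have $e\ge1-p/2$. The drift of $w$ is at most
$$-p/2+2h+o(1)\le-p/4.$$
Hence $w$ reaches $1-p/2$ after an integrated rate of at most $T_0$. This happens at some $\tau_1\le T_0$. Up to then, the detour has carried at most $\varepsilon T_0$ units of traffic, so $y(\tau_1)\le h+o(1)$.

At $\tau_1$, detour is the only greedy action. As long as this remains true,
$$\frac{dy}{d\tau}=4(x-y)+o(1),$$
up to a total stray displacement $o(1)$. On $[\tau_1,\tau_1+1/25]$ we thus have $y\le1/4$, and hence $w\le1-p/2<u$. While detour remains the only greedy action, $w=e\le1+2h$, and (12) gives
$$\frac{d(u-1)}{d\tau}\ge-3h+\frac{\alpha p}2\,\mathbf 1\{\tau\le\tau_1+1/25\}-(1-\alpha)(u-1).$$
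Since $u(\tau_1)-1\ge-2h$, integration and (13) give, for $\tau_1+1/25\le\tau\le3T$,
$$u-1\ge\frac{\alpha p}{50}e^{-3T}-\frac{3h}{1-\alpha}\ge3h.$$
So no tie occurs, and detour remains the only greedy action up to $3T$.

For $\tau\ge T-1$, it follows that
$$|y-1|\le h+e^{-4(\tau-\tau_1)}+o(1)\le\tfrac54h+o(1).$$
Finally, $w$ follows its target at rate $1/\varepsilon-1$, so $w=1-p+h+py+o(1)$. Since $p<1/2$, this proves (15). ∎

**Step 6: follow one period.** Let $\mathcal K$ be the compact set of tables in $\mathcal B$ with
$$X\le h/8,\qquad|Z-1|\le7h/8,\qquad|d|\le d_0,$$
and with $\phi$ in the closed Idle phase. Consider a fluid path from $\mathcal K$.

The scheduled traffic in one period is $O(m^4)$, while $\ell$ is exponentially small in $m$. The total traffic across the three links of probability $\ell$ is therefore negligible. In particular, $X$ and $Z$ change negligibly outside their own phases. The stages receive negligible traffic outside Reset and Amplify.

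*Reset.* Here $X\le h/4$. Suppose that the input of stage $i$ is at most $h/2$ from some moment on. All entries of the stage are at most $e^{O(m)}$, and each of the following moves takes $O(m)$ units of injected traffic.

1. The drift of $u_i$ is at most $h/2+o(1)-(1-\alpha)u_i$, so $u_i$ falls below $h/(1-\alpha)$.
2. The normalized drift of $w$ is then at least $1-p-\alpha h/(1-\alpha)-(1-\alpha)w$. Since $(1-p)/(1-\alpha)\ge1+\alpha/2$, condition (13) shows that $w$ rises above $1+\alpha/4$.
3. Pass is now the only greedy action. So $e_i$ falls to within $o(1)$ of any upper bound on the input, and $y_i$ falls below $3h/4$.

By induction on $i$, after $O(m^2)\le m^3$ units every stage has $e_i\le h/4+o(1)$ and is armed with a margin.

*Load X and Clear Z.* The normalized variables $w$ and $y$ of each stage change negligibly. Pass remains greedy, so each $u_i$ follows its input and stays below $1+h+o(1)$. All stages therefore remain armed.

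From the middle of Load X, the difference $X-Z$ is negligible until Clear Z begins. Hence $|X-1|\le h$ from then until Clear X. During Clear Z, the target of $Z$ is at most $2/E_m$. So $Z$ is negligible from the middle of Clear Z until Load Z.

*Amplify.* We check the hypotheses of Lemma 4 up to a supposed first failure.

Before its turn, a stage receives negligible traffic. Its normalized input is at most $1+h$, because $X\le1+h$ and $1+2h\le(1+h)^2$. So the stage is still armed when its turn begins.

After its turn, stage $i$ satisfies (15). This gives $|e_i/E_i-1|\le3h/4$, which is the input condition for the next stage. Also, detour is greedy, so the stage forwards at most a fraction $p+\varepsilon$ of its traffic. Up to a negligible amount, the total traffic at any one stage during Amplify is therefore at most
$$T+T\sum_{k\ge0}(p+\varepsilon)^k.$$
The first term is the stage's own turn, and the series accounts for the later turns. As $p<1/2$, the total is below $3T$ with a margin. So no hypothesis fails, and (15) holds for every stage at the end of the phase.

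*Clear X and Load Z.* Stage $m$ receives negligible traffic, so its normalized $u$ and $y$ change negligibly. Its entry $w$ follows its target. Hence detour stays greedy and $|e_m/E_m-1|\le3h/4$.

From the middle of Clear X, the value $X$ is negligible. From the middle of Load Z, $|Z-1|$ exceeds $3h/4$ by at most a negligible amount.

These bounds on $X$ and $Z$, together with the positions of the four corners, give (14) with a margin.

At the middle of the next Idle phase, the constraints on $X$ and $Z$ in $\mathcal K$ are strict. Also,
$$|d|\le d_0e^{-\int\chi}+o(1)<d_0.$$
Every state has received traffic, so the constraints of $\mathcal B$ are strict too. The path has thus reached the interior of $\mathcal K$ within a bounded time. On the way, it has visited
$$\mathcal O:=\{Z<1/4,\ w_m<u_m\}.$$

**Step 7: conclude.** Fix $m$ large and then $\theta$ small. Choose $\varepsilon_0$ and $\gamma_0$ so that the preceding estimates hold for all $\varepsilon\le\varepsilon_0$ and $\gamma\in[\gamma_0,1)$. These choices depend only on $\alpha$. The MDP has $m+4$ blocks of size $K$ and a bounded number of other states, so $n\le C/\varepsilon$.

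By Lemma 3, the algorithm visits $\mathcal K$ and $\mathcal O$ infinitely often with probability at least $1-\delta$. The quantity $Z$ is a linear function of $V_t$. It exceeds $3/4$ on $\mathcal K$ and is below $1/4$ on $\mathcal O$, so $V_t$ does not converge.

On $\mathcal O$, detour is the only greedy action at $s^m$. Every detour costs at least $1/2$, while all other costs have modulus at most $3\sigma$. The optimal cost-to-go therefore has modulus at most $3\sigma/(1-\gamma)$, and detour is suboptimal for small $\sigma$.

Finally, return to the reward convention. The set $\mathcal K$ contains a table of the form $Q(s,a)=\varphi(s)$, obtained by setting all stage and router entries to zero. Replace $r(s,a)$ by $r(s,a)+\gamma P\varphi(s,a)-\varphi(s)$. This translates every fluid path by $-\varphi$ and preserves greedy and optimal actions. The translated set $\mathcal K$ contains $Q_0=0$, and Lemma 3 applies to it. ∎
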